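# A VC linearisation theorem with applications

Claude

*Autonomous unpublished manuscript*

## Abstract

Half-spaces have the smallest VC dimension that their number of parameters allows. The same holds for any class that becomes a full class of half-spaces once its score is rescaled and its data are transformed, such as Bregman balls. We prove the converse. An analytic class of classifiers with $r$ parameters and at least three effective inputs has VC dimension $r$ only if it is locally a class of half-spaces. More generally, a class with $m$ effective inputs and VC dimension $d<r+\min(m-2,\lfloor\sqrt r\rfloor)$ is locally a class of half-spaces of dimension $d$. In this range, VC dimension and the dimension of the best linear embedding coincide locally. With two inputs the converse is false.

We give three applications: a characterisation of exponential and $q$-exponential families by the VC dimension of their density ratios, a converse to the scaled Bregman theorem, and a lower bound on the VC dimension of geodesic balls in terms of curvature.

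## 1 Introduction: VC dimension as a test for hidden linearity

Several basic classes in machine learning have a VC dimension that matches their parameter count:

- the sets $\{a_0+\sum_{i=1}^r\theta_ia_i\le 0\}$, with $a_1,\dots,a_r$ independent, have VC dimension $r$ (Cover, 1965; Wenocur and Dudley, 1981);
- Bregman balls in $\mathbb R^n$ have VC dimension $n+1$ (Nielsen, Boissonnat and Nock, 2007, Theorem 17);
- the density-ratio sets of an $n$-dimensional exponential family have VC dimension at most $n+1$ (Devroye and Lugosi, 2001).

In each case the class consists of half-spaces in suitable features. These features can be well hidden. The scaled Bregman theorem of Nock, Menon and Ong (2016) gives conditions under which
$$D_{\varphi^\dagger}(c\|x)=g(c)\,D_\varphi\big(c/g(c)\,\|\,x/g(x)\big),\qquad \varphi^\dagger(x)=g(x)\varphi(x/g(x)).$$
It follows that various distortions have Bregman balls after a transformation of the data. That theorem starts from $\varphi$ and $g$. It does not say how to recognise, from a given distortion or model, whether a hidden representation exists, or in what dimension.

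VC dimension seems an unlikely test. There are set systems of VC dimension two that embed into half-spaces of no bounded dimension (Ben-David, Eiron and Simon, 2002; Alon, Moran and Yehudayoff, 2016). For parametrised classes, the general results we know are inequalities: a lower bound by the number of parameters (Erlich et al., 1997), and upper bounds by algebraic complexity (Goldberg and Jerrum, 1995).

This paper shows that the test works for analytic classes (Theorem 1). A VC dimension close to the number of parameters forces a local linear representation whose dimension is the VC dimension. Table 1 lists three applications.

| Class with small VC dimension | Consequence of Theorem 1 | Reference |
|---|---|---|
| Density-ratio sets of a model | The model lies in an exponential or $q$-exponential family | §3, Corollary 4 |
| Balls of a distortion | The distortion satisfies a scaled Bregman identity | §4, Corollary 5 |
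| Geodesic balls | The curvature has low rank, and is constant in the extreme case | §5, Corollary 6 |

*Table 1: Applications of Theorem 1.*

One step of the proof uses the projective geometry of paths (Weyl, 1921; Douglas, 1928). The idea of straightening hypersurfaces by making them totally geodesic comes from web geometry (Chern and Griffiths, 1978). The closest observation we know about balls is that of Boissonnat et al. (2018). They expect Delaunay triangulations to fail in dimension $n\ge3$ unless the spheres through $n$ points share an $(n-2)$-sphere. That condition corresponds to level one in §2.

The appendices contain the proofs.

## 2 Main result: the linearisation theorem

"Analytic" means real analytic, and a *unit* is a nowhere vanishing analytic function. An analytic function $F$ on a product $\mathcal X\times\Theta$ of open sets defines the class
$$\mathcal H=\big\{\{x:F(x,\theta)\le0\}:\theta\in\Theta\big\}.$$
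Write $S_\theta=\{x:F(x,\theta)=0\}$ and $H_x=\{\theta:F(x,\theta)=0\}$. To *restrict* $\mathcal H$ is to shrink $\mathcal X$ and $\Theta$.

A zero of $F$ is *regular* if $\nabla_xF\neq0$ and $\nabla_\theta F\ne0$ there. Near a regular zero $z_0$, the numbers of *effective parameters* and *effective inputs* are
$$r=\max\dim\operatorname{span}\{\nabla_\theta F(y,\theta):y\in S_\theta\text{ near }x\},$$
$$m=\max\dim\operatorname{span}\{\nabla_xF(x,\eta):\eta\in H_x\text{ near }\theta\}.$$
The maxima are over zeros $(x,\theta)$ near $z_0$. If no variable is redundant, then $r=\dim\Theta$ and $m=\dim\mathcal X$. Put
$$\Delta(r,m)=\min\big(m-2,\lfloor\sqrt r\rfloor\big).$$

We call $\mathcal H$ *linear of dimension $d$* at a regular zero if, near that zero,
$$F(x,\theta)=\lambda(x,\theta)\,\langle a(x),b(\theta)\rangle \tag{1}$$
for a unit $\lambda$ and analytic maps $a,b$ into $\mathbb R^{d+1}$. We can normalise one coordinate of $b$ to be $1$, so a small restriction of $\mathcal H$ then has VC dimension at most $d$.

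**Theorem 1.** *Suppose that the restriction of $\mathcal H$ to some neighbourhood of a regular zero $z_0$ has VC dimension $d$. Then $d\ge r$. If*
$$d<r+\Delta(r,m),$$
*then $\mathcal H$ is linear of dimension $d$ on a dense open subset of the zeros near $z_0$.*

*In particular, if $m\ge3$ and $d=r$, then $\mathcal H$ is linear of dimension $r$ on such a subset.*

**Remark.** No finite-dimensional representation is assumed to exist. A class that has none at any point has VC dimension at least $r+\Delta(r,m)$.

Both halves of the proof depend on one integer. Take $K\le m$ generic boundaries $S_{\theta_1},\dots,S_{\theta_K}$ through a generic point. Let $\rho(K)$ be the dimension spanned by $\nabla_\theta F(y,\theta_1)$ as $y$ ranges over their intersection near that point. Appendix A.1 defines "generic". The function $\rho$ is non-increasing, and $\rho(1)=r$. The *level* of $\mathcal H$ is
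$$k=\max\{K\le m:\rho(K)=r\}.$$
Thus $k$ is the largest number of boundaries whose intersection still pins each of them in place.

**Proposition 2.** *Every restriction of $\mathcal H$ to a neighbourhood of $z_0$ has VC dimension at least $r+\min(k-1,\lfloor\sqrt r\rfloor)$.*

**Proposition 3.** *If $k\le m-2$, then $\mathcal H$ is linear of dimension $r+k-1$ on a dense open subset of the zeros near $z_0$.*

Theorem 1 follows. If $d<r+\Delta(r,m)$, Proposition 2 gives $k-1\le d-r\le m-3$, and Proposition 3 applies.

**Example (all values in the range occur).** Let $F=x_m+\sum_{i<m}b_i(\omega)x_i-t$. Here $b$ is an analytic immersion of a ball of $\mathbb R^{r-1}$ into $\mathbb R^{m-1}$ whose image lies in no affine hyperplane. We have $\rho(K)=r$ exactly when $K-1$ generic chords from $b(\omega_1)$ span a space that meets the tangent space trivially. Hence $k=m-r+1$, and the VC dimension is $m$ whenever $m-r\le\sqrt r$.

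**Example (three inputs are needed).** Fix $r\ge2$ and $L$. Consider the planar class $\{x_2\le P(x_1,\theta)\}$ near a point where the Wronskian of the functions $\partial_{\theta_i}P$ is non-zero. Two boundaries meet at most $r-1$ times. So no $r+1$ points receive both alternating labellings, and the VC dimension is $r$.

If the class is linear of dimension $L$ at a point, the $J$-jet of $P$ there is a rational function of the $J$-jets of $a$ and $b$. It therefore depends on $O(J^r)$ numbers, while the space of all $J$-jets has dimension of order $J^{r+1}$. For large $J$ the codimension exceeds $r+1$. Adding a small generic polynomial of degree $J$ to $P$ gives a class of VC dimension $r$ that is nowhere linear of dimension $L$.

**Example (a restriction in terms of $r$ is needed).** Let $F$ be a quadratic polynomial in $\theta$ with one coefficient fixed at $1$ and the others as inputs. Its VC dimension is $O(r)$ (Goldberg and Jerrum, 1995). However, (1) requires $d\ge m$, and $m$ is of order $r^2$. So $\lfloor\sqrt r\rfloor$ cannot be replaced by a superlinear function.

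## 3 Density ratios: a VC form of the Pitman–Koopman–Darmois theorem

The Pitman–Koopman–Darmois theorem characterises exponential families by the dimension of their sufficient statistics (Koopman, 1936). Our first application replaces that dimension by the VC dimension of the *density-ratio sets*
$$\{x:p_\omega(x)\le\tau\,p_{\omega'}(x)\},\qquad \omega,\omega'\in\Omega,\ \tau>0 .$$

These sets have VC dimension at most $d$ for two kinds of model:
$$p_\omega(x)=p_*(x)\exp\sum_{i=1}^d b_i(\omega)a_i(x),\qquad a_1=1, \tag{2}$$
$$p_\omega(x)=p_*(x)\Big(\sum_{i=1}^d b_i(\omega)a_i(x)\Big)^{\gamma},\qquad\gamma\ne0 . \tag{3}$$
The first are subfamilies of exponential families of dimension $d-1$. The second are their $q$-exponential analogues, the $\alpha$-families of Amari and Nagaoka (2000). They include mixtures.

**Corollary 4.** *Let $p_\omega(x)>0$ be analytic on a product of connected open sets. Suppose that the matrix $\partial_x\partial_\omega\log p_\omega(x)$ has rank at least $n\ge3$ somewhere. If the density-ratio sets have VC dimension $d\le n+\Delta(n,n)$, then the model has the form (2) or (3) on its whole domain.*

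The conclusion is global and exact. In this range, $d-1$ is the least dimension of an exponential or $q$-exponential family that contains the model.

## 4 Balls of a distortion: a converse to the scaled Bregman theorem

Let $U\subset\mathbb R^n$ be open and connected, with $n\geq3$. Let $D(c\|x)\ge0$ be analytic on $U\times U$. Assume that $D$ vanishes on the diagonal and has positive definite Hessian in $x$ there. Its balls are the sets $\{x\in U:D(c\|x)\le t\}$.

**Corollary 5.** *Suppose that the balls of $D$ have VC dimension $d<n+1+\Delta(n+1,n)$. Then for every $c_0$ in a dense open subset of $U$,*
$$D(c\|x)-t=\lambda(x,c,t)\,\Big(D_\varphi\big(\mu(c,t)\,\|\,T(x)\big)-s(c,t)\Big) \tag{4}$$
*near $(x,c,t)=(c_0,c_0,0)$. Here all maps are analytic, $\lambda>0$, and $\varphi$ has positive definite Hessian on an open subset of $\mathbb R^{d'}$ with $d'\le d-1$.*

Conversely, (4) bounds the VC dimension of nearby small balls by $d'+1$. So VC dimension detects both a scaled Bregman representation and its least dimension. The identity allows the centre to depend on the radius, because VC dimension sees only the family of balls.

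## 5 Geodesic balls on a curved manifold

Nock, Menon and Ong (2016) treat the sphere and the hyperboloid. Small geodesic balls in these spaces have VC dimension $n+1$; Bhusal et al. (2026) study them in detail. Our last application shows that no other curvature has this property when $n\ge3$.

Let $c$ be a point of an analytic Riemannian $n$-manifold with curvature tensor $R$. Given orthogonal subspaces $P,P'$ of the tangent space at $c$, consider the quadratic forms $x\mapsto\langle R(x,e)e,x\rangle$ on $P'$, for $e\in P$. Let $\nu(c)$ be the largest dimension that they span modulo $|x|^2$, over all choices of $P,P'$.

**Corollary 6.** *Let $n\ge3$. In every neighbourhood of $c$, geodesic balls have VC dimension at least*
$$n+1+\min\big(\nu(c),\Delta(n+1,n)\big).$$
*On a connected manifold, small geodesic balls have VC dimension $n+1$ if and only if the sectional curvature is constant.*

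For example, take complex projective or complex hyperbolic space of real dimension $n=2\ell\ge4$, with $P=\mathbb R^\ell$ and $P'=i\mathbb R^\ell$. Up to a common factor, the forms are $|e|^2|x|^2+3\langle ie,x\rangle^2$. Hence $\nu\ge\ell(\ell+1)/2-1$, and arbitrarily small balls have VC dimension at least $n+1+\lfloor\sqrt{n+1}\rfloor$.

## 6 Conclusion

For analytic classes with enough inputs, a VC dimension close to the number of parameters can only come from hidden linearity. The general theorem is local and holds at generic points, although it can have global consequences such as Corollary 4. We do not know whether $\lfloor\sqrt r\rfloor$ can be raised to a constant multiple of $r$, or whether the term $m-2$ is optimal for $m\ge3$.

---

## Appendix A: Helper lemmas

### A.1 Normal form and generic points

Near a regular zero, the implicit function theorem gives coordinates $\theta=(\omega,t)$ in which $F$ is a positive unit times $f(x,\omega)-t$. We therefore take $F=f-t$, with $x$ and $\omega$ in connected open sets $X$ and $\Omega$. Each $H_x\cong\Omega$ is connected. The tuples $(x,\theta_1,\dots,\theta_K)$ with all $\theta_a\in H_x$ form the connected manifold $X\times\Omega^K$.

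For a set $A$ of indices, let $Z_A$ be the germ at $x$ of $\bigcap_{a\in A}S_{\theta_a}$. It is smooth when the gradients $\nabla_xF(x,\theta_a)$ are independent. Its tangent spaces are then spanned by determinantal vector fields. The first row of each determinant consists of $|A|+1$ of the operators $\partial/\partial x_i$, and the other rows are the corresponding derivatives of the $F(\cdot,\theta_a)$.

The values of an analytic vector function on $Z_A$ have the same span as its iterated derivatives at $x$ along these fields, including order zero. The dimension of that span is therefore the rank of a matrix whose entries are analytic in the tuple.

Consider the countably many polynomials with rational coefficients in the partial derivatives of $F$ at the points $(x,\theta_a)$. A tuple is *generic* if each such polynomial is either non-zero there or identically zero on $X\times\Omega^K$. The ranks just described, for functions built from $F$, are maximal at and near generic tuples. This defines $\rho(K)$.

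By Baire's theorem there are sequences $(x,\theta_0,\theta_1,\dots)$ all of whose finite subtuples are generic, with $(x,\theta_0)$ in any prescribed open set of zeros. Any $m$ of the gradients $\nabla_xF(x,\theta_a)$ are then independent.

Redundant variables can be removed near a generic zero. The spaces $\{w:\partial_wF(\cdot,\theta)=0\text{ on }S_\theta\}$ form an analytic distribution of codimension $r$ on $\Theta$. Its sections are exactly the vector fields on $\Theta$ that are tangent to $\{F=0\}$, so it is integrable. The same holds on the input side. Up to a unit, $F$ is therefore pulled back from its restriction to transversal slices, and $r,m,k$ are unchanged. In proving Propositions 2 and 3 we may assume $\dim\Theta=r$ and $\dim X=m$.

**Lemma 7 (continuation).** *Let $Y$ be an analytic submanifold through $x$, and let $a$ be an analytic map from $Y$ to a finite-dimensional space. Consider the $\theta\in H_x$ for which $S_\theta$ is smooth and transversal to $Y$ at $x$. If $a$ maps the germ of $Y\cap S_\theta$ into a proper subspace for a non-empty open set of these $\theta$, then it does so for all of them.*

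*Proof.* The condition is the vanishing of minors that are analytic on the connected manifold $H_x$. ∎

### A.2 Hyperplane sections

The *rank* of a function space $E$ on a set $S$ is $\dim E|_S$.

**Lemma 8.** *Let $G(x,s)$ be analytic near a regular zero, with local hypersurfaces $S_s=\{G(\cdot,s)=0\}$. Let $E$ be a finite-dimensional space of analytic functions of $x$. Suppose that $E_s=\{g\in E:g|_{S_s}=0\}$ is non-zero for every $s$. The following hold near each point of a dense open subset of $\{G=0\}$.*

*(a) There is an analytic family $g_s\in E$ equal to a unit times $G(\cdot,s)$.*

*(b) For such a family, let $T\subset E|_{S_s}$ be spanned by the derivatives $\partial_vg_s$ with respect to $s$. If $\dim T\ge2$ and $\dim E_s\ge2$, then $hT\subset E|_{S_s}$ for some non-constant analytic function $h$ on $S_s$.*

*Proof.* On a dense open set the spaces $E_s$ form an analytic vector bundle. A non-zero section has the form $G^e\kappa$ with $e\ge1$, where $\kappa$ does not vanish identically on $\{G=0\}$. Move to a point where $\kappa\ne0$. Differentiating $e-1$ times in a direction $v$ gives another section,
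$$G\cdot\big(e!\,(\partial_vG)^{e-1}\kappa+O(G)\big). \tag{5}$$
Choosing $v$ with $\partial_vG\neq0$ proves (a).

For (b), it suffices to find a section $hg_s$ with $h$ non-constant on $S_s$. Indeed, $\partial_v(hg_s)=h\,\partial_vg_s$ on $S_s$.

Take a section $hg_s$ independent of $g_s$. If $h$ is constant on every $S_s$, subtract that constant times $g_s$. This leaves a non-zero section $G^e\kappa$ with $e\ge2$. Since $\dim T\ge2$, there are two directions $v$ whose derivatives $\partial_vG$ are non-vanishing and not proportional on $S_s$. For at least one of them, (5) is the required section. ∎

**Lemma 9.** *Let $E$ be a space of analytic functions of dimension $r\ge3$. Let $g\in E$ have a regular connected zero set $S$ on which $E$ has rank $r-1$. Then there is $g^*\in E$, independent of $g$, such that every pair near $(g,g^*)$ has $r-2$ common zeros at which the evaluations on $E$ are independent.*

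We call such a pair *good*. Its span consists of exactly the elements of $E$ that vanish at those $r-2$ points.

*Proof.* Choose an analytic arc in $S$ on which $E$ has rank $r-1$. Pass to a short subarc around a point where the Wronskian of a basis is non-zero. On this subarc, a non-zero element of $E|_S$ has at most $r-2$ zeros, counted with multiplicity.

Evaluations at $r-2$ distinct points of the subarc are therefore independent. An element $g^*\notin\mathbb Rg$ that vanishes at these points has simple zeros there. Hence $dg$ and $dg^*$ are independent at each point, and the common zeros persist under perturbation. ∎

### A.3 Straightening

We use the following theorem of Weyl (1921). In dimension at least three, a torsion-free connection whose projective curvature $W$ vanishes has local charts in which its geodesics are straight lines. The charts are analytic if the connection is.

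The tensor $W$ is the totally trace-free part of the curvature $R$. It satisfies the first Bianchi identity, and $W(u,v)v-R(u,v)v\in\operatorname{span}(u,v)$.

**Lemma 10.** *Let $(x,\theta_0)$ be a regular zero of $F$ on $Y\times\Theta$, with $\dim\Theta=r\ge3$. Suppose that $F(\cdot,\theta_0)$ and $\partial_{w_0}F(\cdot,\theta_0)$ vanish at $x$ with independent differentials. For $(\theta,w)$ near $(\theta_0,w_0)$, let $Z(\theta,w)$ be the local connected manifold $\{F(\cdot,\theta)=\partial_wF(\cdot,\theta)=0\}$. Write $\xi_y=\nabla_\theta F(y,\theta)$, and suppose that*

*(i) the covectors $\xi_y$, for $y\in Z(\theta,w)$, span $w^\perp$;*

*(ii) some vector $\Gamma(\theta,w)$ satisfies $\partial_w^2F(y,\theta)=\xi_y(\Gamma(\theta,w))$ for all $y\in Z(\theta,w)$.*

*Then there is an analytic chart at $\theta_0$ in which $H_y$ is a hyperplane for every $y$ near $x$.*

*Proof.* By (i), $\Gamma$ is unique modulo $w$. Choose linear coordinates in which $w=(1,z)$, and normalise $\Gamma=(0,\gamma(z))$. Solving (ii) at $r-1$ analytically varying points shows that $\gamma$ is analytic in $(\theta,z)$.

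Fix $\theta$ and apply Lemma 9 to the functions $\partial_wF(\cdot,\theta)$ on $S_\theta$. For each $z$, the pair $w=(1,z)$, $w'=(0,v)$ is good for an open set of $v$. At the common zeros $y$ of this pair, (ii) shows that $\xi_y(\Gamma(\theta,w+sw'))$ is quadratic in $s$. So the third derivative of $\Gamma$ in $s$ lies in $\operatorname{span}(w,w')$, which means that
$$D^3\gamma(v,v,v)\wedge v=0 .$$
This identity is polynomial in $v$, so it holds for all $v$.

Differentiating in $z$ gives $D^4\gamma(u,v,v,v)\wedge v=0$ for all $u,v$. Set $u=v$ and differentiate in $v$ along $u$. We obtain $D^4\gamma(v,v,v,v)\wedge u=0$ for all $u$. As $r-1\ge2$, it follows that $D^4\gamma=0$.

Thus $\gamma$ is a cubic polynomial. Its cubic part is parallel to $z$, and so equals $q(z)z$ for a quadratic form $q$. The vector $\Gamma-q(z)w$ has degree at most two in $z$. After homogenising, we may take $\Gamma(\theta,w)$ to be quadratic in $w$ and analytic in $\theta$.

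Use $\Gamma$ as the Christoffel symbols of a torsion-free connection. By (ii), the covariant Hessian of $F(y,\cdot)$, as a quadratic form, vanishes on an open subset of $\ker\xi_y$. It therefore vanishes on all of $\ker\xi_y$, so every $H_y$ is totally geodesic.

For a good pair $(u,v)$, the vector $R(u,v)v$ is then tangent to the $r-2$ corresponding hypersurfaces $H_y$. Hence $W(u,v)v\in\operatorname{span}(u,v)$. This condition is polynomial, so it holds for all independent $u,v$.

For fixed $v\ne0$, the map $u\mapsto W(u,v)v$ consequently induces a scalar on $\mathbb R^r/\mathbb Rv$. The scalar is zero because $W$ is trace-free. So $W(u,v)v=\beta(u,v)v$, with $\beta$ homogeneous of degree one in $v$. Taking the divergence in $v$ gives $0=(r+1)\beta$. Thus $W$ is totally antisymmetric, and the Bianchi identity gives $W=0$. In Weyl's chart, totally geodesic hypersurfaces are hyperplanes. ∎

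### A.4 Translates that meet every orthant

**Lemma 11.** *Let $0\le j\le\sqrt r$ and $N=r+j$. Let $\Pi=\{(P(1),\dots,P(N)):\deg P<r\}$. There are $\psi_0,\dots,\psi_j\in\mathbb R^N$ such that every open orthant meets some $\psi_a+\Pi$.*

*Proof.* The case $j=0$ is trivial. For $j\geq1$, finite differences of order $N-1$ give
$$\Pi^\perp=\Big\{\Big((-1)^i\tbinom{N-1}{i-1}q(i)\Big)_{i=1}^N:\deg q<j\Big\}.$$
Since $N\ge j(j+1)$, we can choose disjoint blocks $B_0<\dots<B_j$ of $j$ indices each. Put $\psi_{a,i}=(-1)^{a+i}$ for $i\in B_a$, and $\psi_{a,i}=0$ otherwise.

Suppose that the orthant with signs $\sigma_i$ misses every translate, and put $\tau_i=(-1)^i\sigma_i$. For each $a$, a separating hyperplane gives a polynomial $q_a\neq0$ of degree less than $j$ with
$$\tau_iq_a(i)\ge0\ \text{ for all }i,\qquad (-1)^a\sum_{i\in B_a}\tbinom{N-1}{i-1}q_a(i)\le0 .$$
Since $q_a$ cannot vanish on all of $B_a$, some $i_a\in B_a$ has $(-1)^aq_a(i_a)<0$. Hence $\tau_{i_a}=(-1)^{a+1}$.

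It follows that $(-1)^{a+1}q_0(i_a)\ge0$ for $a=0,\dots,j$. The divided difference of $q_0$ at these $j+1$ points is zero, and no two of its terms have opposite signs. So $q_0$ vanishes at all $j+1$ points, a contradiction. ∎

## Appendix B: Proofs of the results in the main body

### B.1 Proof of Proposition 2

Let $j=\min(k-1,\lfloor\sqrt r\rfloor)$ and $N=r+j$. Take a generic tuple $(x,\theta_0,\dots,\theta_j)$ in the given neighbourhood, and let $Z=Z_{\{0,\dots,j\}}$. Since $\rho(j+1)=r$, each space
$$E_a=\{\partial_wF(\cdot,\theta_a):w\in\mathbb R^r\}$$
has rank $r$ on $Z$.

Finitely many points witness these ranks. An analytic arc $\gamma$ in $Z$ that passes close enough to them also gives rank $r$ for every $E_a$. Choose its origin at a point where all $j+1$ Wronskians are non-zero, and put $x_i=\gamma(\varepsilon i)$ for $1\le i\le N$.

Along the arc, $E_a$ has a basis of the form $s^l+O(s^r)$, for $0\le l<r$. Hence the subspace
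$$L_a=\{(g(x_i))_{i=1}^N:g\in E_a\}$$
tends to $\Pi$ as $\varepsilon\to0$. By Lemma 11, we can fix $\varepsilon$ so that every open orthant meets some $\psi_a+L_a$.

The map $y\mapsto(F(y,\theta_a))_{a=0}^j$ is a submersion along $Z$. For small $\eta>0$, move each $x_i$ by $O(\eta)$ to a point $y_i$ with $F(y_i,\theta_a)=\eta\psi_{a,i}$ for all $a$. Then
$$F(y_i,\theta_a+\eta w)=\eta\big(\psi_{a,i}+\partial_wF(x_i,\theta_a)\big)+O(\eta^2).$$
Finitely many pairs $(a,w)$ realise all $2^N$ sign patterns in the leading term. So $y_1,\dots,y_N$ are shattered for small $\eta$. ∎

### B.2 Proof of Proposition 3

Fix a generic sequence $(x,\theta_0,\theta_1,\dots)$. We first linearise the class on intersections of $k$ boundaries and then on intersections of $k-1$ boundaries. We then show that these linearisations fit into one space of dimension $r+k$.

**Step 1: intersections of $k$ boundaries.** Let $|B|=k$, $a\in B$ and $b\notin B$. Let $E$ be the $r$-dimensional space of functions $\partial_wF(\cdot,\theta_a)$ on $Z_B$. We claim that $r\ge3$ and that

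> (★) the elements of $E$ that vanish on $Z_{B\cup\{b\}}$ form a line, spanned by a unit times $F(\cdot,\theta_b)$.

Since $\rho(k+1)<r$, for each $\theta$ near $\theta_b$ some non-zero element of $E$ vanishes on $Z_B\cap S_\theta$. By Lemma 8(a), at some nearby tuple one such element has non-zero differential. Equivalently, adding the differential along $Z_B$ to the restriction map increases its rank. The rank of the restriction map is already maximal there, so the same increase occurs at every generic tuple.

Using two choices of $b$, and the inequality $k+2\le m$, we get two elements of $E$ that vanish at $x$ with independent differentials. Also $1=-\partial_tF\in E$. Hence $r\ge3$.

Now apply Lemma 8(b) to $G(y,g)=g(y)$, with parameter $g\in E$ near one of those two elements. Here $T$ is the whole restriction of $E$, and it has dimension at least two. Multiplication by a non-constant analytic function cannot preserve a non-zero finite-dimensional function space. So there are $y\in Z_B$ and $g=\partial_wF(\cdot,\theta_a)$, with $g(y)=0$ and $dg(y)\ne0$, such that $E$ has rank $r-1$ on $\{g=0\}$.

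Take an analytic curve $\theta(s)$ in $H_y$ with $\theta(0)=\theta_a$ and $\theta'(0)=w$. On $Z_B$, the functions $F(\cdot,\theta(s))/s$ form an analytic family that equals $g$ at $s=0$. So $E$ has rank at least $r-1$ on $Z_B\cap S_{\theta(s)}$ for small $s\ne0$. Thus $\rho(k+1)=r-1$, which proves (★).

From now on $A$ and $B$ consist of positive indices, and we write $E_B$ for the space $E$ with $a=\min B$. By (★) with $b=0$, there is an analytic family $g_\theta\in E_B$, for $\theta$ near $\theta_0$, such that $g_\theta(y)$ is a unit times $F(y,\theta)$. Normalise it by $g_\theta(x)=F(x,\theta)$.

The differential of the map $\theta\mapsto[g_\theta]\in\mathbb P(E_B)$ has kernel
$$K_B(\theta)=\{w:\partial_wF(\cdot,\theta)=0\text{ on }Z_B\cap S_\theta\}.$$
This is a line, because $\rho(k+1)=r-1$. So the map is a submersion. The coordinates of $\theta\mapsto g_\theta$ therefore span an $r$-dimensional space $V_B$ of germs at $\theta_0$.

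**Step 2: intersections of $k-1$ boundaries.** Let $|A|=k-1$ and $Y=Z_A$. We check the hypotheses of Lemma 10.

Apply (★) to the set $A\cup\{0\}$, with $a=0$ and any further index $b$. This gives a vector $w_0$ that satisfies the transversality hypothesis and (i) at $(\theta_0,w_0)$. Both properties persist for nearby $(\theta,w)$.

For (ii), take $y\in Z(\theta,w)$ and an analytic curve $\theta(s)$ in $H_y$ with $\theta(0)=\theta$ and $\theta'(0)=w$. On $Y\cap S_\theta$ put
$$G_s=\frac{F(\cdot,\theta(s))}{s}=\partial_wF+\frac s2\big(\partial_w^2F+\partial_{\theta''(0)}F\big)+O(s^2).$$
Consider the rank of the functions $\partial_vF(\cdot,\theta)$ on $\{G_s=0\}$. It is $r-1$ at $s=0$, and it is at most $\rho(k+1)=r-1$ for small $s\neq0$. So it is constant.

Hence there are analytic families $w(s)$ and $u_s$ with
$$\partial_{w(s)}F(\cdot,\theta)=u_sG_s,\qquad w(0)=w,\quad u_0=1.$$
Differentiating at $s=0$ and restricting to $Z(\theta,w)$ gives (ii), with $\Gamma=2w'(0)-\theta''(0)$.

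By Lemma 10, there is an $(r+1)$-dimensional space $V_A$ of germs at $\theta_0$, and an analytic family $f_y\in V_A$ for $y\in Y$, such that $f_y(\theta)$ is a unit times $F(y,\theta)$. Multiply $V_A$ by a unit so that $f_x=F(x,\cdot)$. If $k=1$, the proof is complete.

**Step 3: compatibility.** We show that $V_B\subset V_A$ when $B=A\cup\{b\}$.

Let $V'$ be the span of the $f_y$ with $y\in Z_B$. For $\theta\in H_x$ near $\theta_0$, the functions $f_y$ with $y\in Y\cap S_\theta$ vanish at $\theta$, so they lie in a proper subspace of $V_A$. Lemma 7 extends this conclusion to $\theta_b$. Hence $\dim V'\le r$.

Regard the dual of $V'$ as a space $E'$ of functions on $Z_B$, and define $g'_\theta\in E'$ by $g'_\theta(y)=f_y(\theta)$. The differential of $\theta\mapsto[g'_\theta]$ has kernel contained in the line $K_B(\theta)$. Therefore $\dim E'=r$, and this map is a submersion with kernel exactly $K_B(\theta)$.

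The two submersions have the same fibres. So $[g'_\theta]=h([g_\theta])$ for a local diffeomorphism $h:\mathbb P(E_B)\to\mathbb P(E')$. By construction, $h$ preserves zero sets near $x$.

The line spanned by a good pair is defined by vanishing at $r-2$ points. Its image under $h$ is defined by vanishing at the same points, so it is also locally a line. By Lemma 9, this applies to an open set of directions at each point. In affine charts we thus have $D^2h(v,v)\wedge Dh(v)=0$ for an open set of $v$, and hence for all $v$.

So $h$ maps lines to lines. Since $r-1\ge2$, the local fundamental theorem of projective geometry shows that $h$ is projective. That is,
$$g'_\theta=\mu(\theta)Mg_\theta$$
for a unit $\mu$ and a linear isomorphism $M$.

The functionals $g\mapsto g(x)$ and $g\mapsto(Mg)(x)$ have the same zeros near $g_{\theta_0}$, so they are proportional. Since $g'_\theta(x)=g_\theta(x)=F(x,\theta)$, the unit $\mu$ is constant. Hence $V_B=V'\subset V_A$.

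**Step 4: exchange.** Let $|A|=k-1$, and let $b,b'$ be distinct positive indices outside $A$.

Take a non-zero $w\in K_{A\cup\{b\}}(\theta_0)$. By (★), the restriction of $\partial_wF(\cdot,\theta_0)$ to $Z_{A\cup\{0\}}$ is a unit times $F(\cdot,\theta_b)$. On $Z_{A\cup\{0\}}$, the differentials of $F(\cdot,\theta_b)$ and $F(\cdot,\theta_{b'})$ are independent, because $k+2\le m$. So $K_{A\cup\{b\}}(\theta_0)\ne K_{A\cup\{b'\}}(\theta_0)$.

The space $V_B$ determines the line $K_B(\theta_0)$. Hence $V_{A\cup\{b\}}$ and $V_{A\cup\{b'\}}$ are distinct hyperplanes in $V_A$, and
$$V_A=V_{A\cup\{b\}}+V_{A\cup\{b'\}}. \tag{6}$$

For a set $C$ of $k+1$ positive indices, put $V(C)=\sum_{B\subset C,\,|B|=k}V_B$. By (6), each summand after the first adds at most one dimension. So $\dim V(C)\le r+k$.

Now obtain $C'$ from $C$ by replacing an index $i$ with a new index $b$. A $k$-subset of $C'$ is either $C\setminus\{i\}$ or of the form $A\cup\{b\}$ with $A=C\setminus\{i,i'\}$. In the second case,
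$$V_{A\cup\{b\}}\subset V_A=V_{A\cup\{i\}}+V_{A\cup\{i'\}}\subset V(C).$$
So $V(C')\subset V(C)$. By repeated exchanges, a single space $V$ of dimension at most $r+k$ contains every $V_B$.

**Step 5: extension to all inputs.** Represent a basis $v_1,\dots,v_p$ of $V$ on a small box around $\theta_0$. Some non-zero element of $V$ vanishes on $H_y$ exactly when all the determinants
$$\det\big[v_i(\omega_l,f(y,\omega_l))\big]_{i,l=1}^p$$
vanish, where the $\omega_l$ range near the $\omega$-coordinate of $\theta_0$. Each determinant is analytic in $y$ near $x$. It vanishes on every $Z_B$, because for $y\in Z_B$ the function $\theta\mapsto g_\theta(y)$ is a non-zero element of $V$ that vanishes on $H_y$.

A non-zero analytic germ on a smooth germ $Z_A$ vanishes on only finitely many smooth hypersurface germs. The hypersurfaces $Z_{A\cup\{b\}}$ are distinct for infinitely many $b$. Descending induction on $|A|$ therefore shows that the determinants vanish on $Z_\emptyset$, a full neighbourhood of $x$.

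Apply Lemma 8(a) to $V$, with the roles of inputs and parameters exchanged. It gives (1), with maps into $\mathbb R^{r+k}$, at zeros arbitrarily close to $(x,\theta_0)$. Generic zeros are dense and linearity is an open condition, so the proposition follows. ∎

### B.3 Proof of Corollary 4

Put $u_\omega=\log p_\omega$ and $F=u_\omega(x)-u_{\omega'}(x)-t$. The score map $x\mapsto\nabla_\omega u_\omega(x)$ generically has rank at least $n$. So $m\ge n$. The score has rank at least $n-1$ on a hypersurface, and $\partial_tF=-1$, so also $r\ge n$.

Restrict to a small neighbourhood of a regular zero, chosen so that $F(x^*,\theta)>0$ for one fixed point $x^*$ outside it and all remaining $\theta$. A set shattered by this restriction can be shattered with strict inequalities. Exchanging $\omega$ and $\omega'$ and negating $t$ reverses all signs. So the full class shatters that set together with $x^*$.

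The restriction thus has VC dimension at most $d-1$. Theorem 1 and Lemma 7 give a space $E$ of analytic functions on an open set of inputs, with
$$\dim E\le d\le2n-2,$$
such that every regular level-set germ of every $u_\omega-u_{\omega'}$ there lies in the zero set of a non-zero element of $E$.

Choose a generic point $x$ and a generic dense sequence $\omega_1,\omega_2,\dots$. Here we include the derivatives of a basis of $E$ in the definition of genericity. Write $u_{ij}=u_{\omega_i}-u_{\omega_j}$. For fixed $i$, any three of the differentials $du_{ij}(x)$, $j\neq i$, are independent. By Lemma 8(a) and genericity, there are analytic families $g_{ij}(s)\in E$ equal to a unit times $u_{ij}-s$.

**Claim.** Near $x$, the elements of $E$ that vanish on $\{u_{12}=s\}$ are the multiples of $g_{12}(s)$. Those that vanish on $\{u_{12}=s,\ u_{23}=t\}$ are spanned by $g_{12}(s)$ and $g_{23}(t)$.

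Apply Lemma 8(b) first on the input space, and then on $\{u_{12}=s\}$ with parameters $(\omega_3,t)$. On the resulting section, of codimension $j\in\{1,2\}$, the score has rank at least $n-j$. So $T$ contains a unit and $n-j$ functions $y_i$ that vanish at the base point with independent differentials.

If the claim fails, we may take $h$ to vanish at the base point. The unit, the $y_i$ and the $hy_i$ are then independent. Also, at least $j+1$ independent elements of $E$ vanish on the section. This gives
$$\dim E\ge2(n-j)+1+(j+1)\ge2n,$$
a contradiction. The claim follows.

Since $u_{13}=u_{12}+u_{23}$, the claim gives
$$g_{13}(s+t)=\alpha(s,t)g_{12}(s)+\beta(s,t)g_{23}(t), \tag{7}$$
and comparing differentials shows that $\alpha\beta\ne0$.

Let $g_{ij}$ and $g_{ij}'$ denote $g_{ij}(s)$ and its derivative in $s$, both at $s=u_{ij}(x)$. Let $P_{ij}=P_{ji}$ be the plane they span. Note that $g'_{ij}$ is a unit at $x$. Applying $\partial_s-\partial_t$ to (7) at $t=u_{23}(x)$ gives
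$$\alpha\,g_{12}'(s)+(\alpha_s-\alpha_t)\,g_{12}(s)\in P_{23}.$$
Thus $P_{12}\cap P_{23}$ is a line spanned by a unit. Solving this differential equation modulo $P_{23}$ also shows that $g_{12}(s)\in P_{23}+\mathbb Rg_{12}$ for all nearby $s$.

In the same way, $g_{12}(s)\in P_{24}+\mathbb Rg_{12}$. These two three-dimensional spaces are distinct, by the independence of the differentials, so they intersect in $P_{12}$. Hence $g_{12}(s)\in P_{12}$ for all nearby $s$. The same holds for any pair of indices, so $u_{ij}$ is a function of the ratio of two independent elements of $P_{ij}$.

For fixed $i$, the planes $P_{ij}$ meet pairwise in lines, and no three of them lie in a three-dimensional space. They therefore share a unit $\ell_i$, which we normalise by $\ell_i(x)=1$. If $\ell_1=\ell_2$, this element lies in $P_{1j}\cap P_{2j}=\mathbb R\ell_j$ for every $j>2$. So the $\ell_i$ are either all equal or pairwise independent.

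*Case 1: all $\ell_i$ equal $\ell$.* Write $u_{ij}=h_{ij}(v_{ij})$, where $v_{ij}=g_{ij}/\ell$. By (7),
$$h_{12}(v_{12})+h_{23}(v_{23})=h_{13}(\alpha v_{12}+\beta v_{23})$$
for non-zero constants $\alpha,\beta$. The mixed derivative in $v_{12}$ and $v_{23}$ shows that $h_{13}$ is affine. The same holds for every $h_{ij}$, so $u_{j1}\in E/\ell$ for all $j$.

*Case 2: the $\ell_i$ are pairwise independent.* Write $u_{ij}=h_{ij}(v_{ij})$, where $v_{ij}=\log(\ell_i/\ell_j)$. Now $v_{13}=v_{12}+v_{23}$. The same argument shows that all $h_{ij}$ are affine, with a common slope $\gamma\ne0$. So $\exp(u_{j1}/\gamma)\in E/\ell_1$ for all $j$.

By density, these inclusions hold with any $\omega$ in place of $\omega_j$. Linear relations between germs of analytic functions extend to the whole connected domain. This gives (2) or (3), with $p_*=p_{\omega_1}$. ∎

### B.4 Proof of Corollary 5

Take $F=D(c\|x)-t$. The mixed Hessian of $D$ is invertible near the diagonal, so $x\mapsto\nabla_cD(c\|x)$ is a chart there. Hence $m=n$. A small sphere lies in no hyperplane of this chart, so $r=n+1$.

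Theorem 1 gives a space $E$ of analytic functions on an open set $U'$, with $\dim E\le d+1\le2n-1$. The set $U'$ can be chosen inside any given open subset of $U$. Small spheres are connected, so by Lemma 7 each small sphere in $U'$ lies in the zero set of a non-zero element of $E$.

Choose $c_0\in U'$ at which, for each $j$, the elements of $E$ that vanish to order at least $j$ at $c$ form a space of locally constant dimension in $c$. Such points are dense.

Let $\widehat E$ be the space spanned by the lowest-order Taylor terms at $c_0$ of elements of $E$. It has the same dimension as $E$. It is also closed under differentiation. Indeed, an element of order $j$ extends to an analytic family $g_c$ of order at least $j$ at $c$. The term of degree $j-1$ in $\partial_cg_c$ is minus the corresponding derivative of the original lowest-order term.

Suppose that $0\ne g\in E$ and $g=h\,D(c_0\|\cdot)$ with $h$ analytic. We claim that $h(c_0)\ne0$. Otherwise the lowest-order term $P$ of $g$ has degree at least three and has a positive definite quadratic factor. No non-zero directional derivative annihilates such a polynomial.

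The first derivatives of $P$ then span $n$ dimensions, and its higher derivatives include all affine functions. Hence $\dim\widehat E\ge2n+2$, a contradiction. In particular, the elements of $E$ divisible by $D(c_0\|\cdot)$ form at most a line.

Now apply Weierstrass division by $D(c\|x)-t$, which has order two in $x_n$ at $(c_0,c_0,0)$. Each $g\in E$ has a remainder $R_0+x_nR_1$. The functions $R_0,R_1$ are analytic in $(x_1,\dots,x_{n-1},c,t)$ and linear in $g$.

If $g$ vanishes on the small sphere with parameters $(c,t)$, its remainder has two distinct roots in $x_n$ over an open set of $(x_1,\dots,x_{n-1})$. So the remainder vanishes identically for these parameters. The remainder map therefore has a non-zero kernel for all small $t>0$, and by analyticity for all $(c,t)$ near $(c_0,0)$.

At $(c_0,0)$ this kernel is a line. So it is an analytic line bundle nearby, and we obtain
$$g_{c,t}(x)=h(x,c,t)\,\big(D(c\|x)-t\big),\qquad g_{c,t}\in E,\quad h>0 .$$

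Differentiating in $t$ and $c$ shows that $E$ contains a positive unit and $n$ local coordinates. After dividing by the unit, $E$ has a basis
$$1,\quad y_1,\dots,y_n,\quad z_1(y),\dots,z_l(y),\quad g_{c_0,0}(y).$$
Here $y$ is a chart centred at $c_0$, $z(y)=O(|y|^2)$, and $n+l\le d-1$. Put
$$p(x)=(y,z(y)),\qquad \psi(y,z)=g_{c_0,0}(y)+|z-z(y)|^2 .$$
The Hessian of $\psi$ at the origin is positive definite.

The coefficient of $g_{c_0,0}$ in $g_{c,t}$ is close to $1$. So $g_{c,t}$ is a positive multiple of $\psi(p)-\langle\mu,p\rangle-\sigma$, for analytic $\mu(c,t)$ and $\sigma(c,t)$ close to zero. Let $\varphi$ be the local Legendre transform of $\psi$, and let $T=\nabla\psi\circ p$. Then
$$D_\varphi(\mu\|T(x))=\varphi(\mu)+\psi(p(x))-\langle\mu,p(x)\rangle .$$
This gives (4) with $s=\sigma+\varphi(\mu)$. The set of $c_0$ at which (4) holds is open, and we have shown that it is dense. ∎

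### B.5 Proof of Corollary 6

Let $D$ be half the squared distance. The function $\nu$ is lower semicontinuous, so we may shrink the neighbourhood until $\nu\ge\nu(c)$ on it and $D$ is analytic. Let $d$ be the VC dimension of its balls. If $d\ge n+1+\Delta(n+1,n)$, there is nothing to prove.

Otherwise, Corollary 5 gives $F=\lambda g_\theta$ near some $c_0$, where $g_\theta$ lies in a space $E$ of dimension at most $d+1$. Use normal coordinates at $c_0$, and fix $\theta=(c_0,t)$ with $t>0$ small.

On $S_\theta$ we have $\partial_wF=\lambda\,\partial_wg_\theta$. These derivatives are exactly the affine functions of $x$. Take $P,P'$ attaining $\nu(c_0)$, and put $n'=\dim P'$ and $\Sigma=P'\cap S_\theta$.

Restriction from $\lambda E$ to $\Sigma$ kills $F(\cdot,\theta)$, together with $n-n'$ further independent elements that are linear on $S_\theta$. Its image contains the $(n'+1)$-dimensional space of affine functions. So, modulo affine functions, $\lambda E|_\Sigma$ has dimension at most $d-n-1$.

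For $e\in P$, let $\partial_e$ denote differentiation of the centre in the direction $e$. Both $F$ and $\partial_eF=-\langle e,x\rangle$ vanish on $\Sigma$. Hence $\partial_e^2F=\lambda\,\partial_e^2g_\theta$ belongs to $\lambda E|_\Sigma$. The standard expansion of the squared distance gives
$$\partial_e^2F=|e|^2-\tfrac13\langle R(x,e)e,x\rangle+O(|x|^3).$$
Subtract the constant, rescale $\Sigma$ to the unit sphere, divide by $t$, and let $t\to0$. Rank cannot increase in the limit, so $\nu(c_0)\le d-n-1$. This proves the lower bound.

If small balls have VC dimension $n+1$, then $\nu=0$ everywhere. Take $P=\mathbb Re$ and $P'=e^\perp$. Then all planes through $e$ have the same sectional curvature, so the sectional curvature is constant at each point. By Schur's lemma it is constant on the manifold.

Conversely, in constant curvature small geodesic balls are Euclidean balls in a conformal chart. Their VC dimension is therefore $n+1$. ∎
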